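\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label={(\roman*)}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Posterior modes beyond Bayes' formula:\\ sharp thresholds for linear problems with Laplacian and related noise}
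\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study maximum a posteriori (MAP) estimation for linear inverse problems with a Gaussian prior and infinitely many observations, without assuming that the posterior has a density with respect to the prior. We assume that the normalized observation functionals form a Riesz sequence, that their signal-to-noise ratios $s_k$ tend to zero, and that the noise is i.i.d.\ with a convex, Lipschitz, piecewise smooth negative log-density. Bayes' formula then holds if and only if $\sum s_k^2<\infty$. We prove that the posterior almost surely has a point that is a strong mode for every continuous norm if and only if $\sum s_k^\kappa<\infty$. The exponent depends only on the regularity of the noise density: it is $3$ for Laplacian, $5$ for Huber and $6$ for logistic noise. The mode is the limit of the Tikhonov--Phillips solutions. The same condition decides whether the finite-data MAP estimates stay at bounded mean square Cameron--Martin distance from the conditional means.
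For diagonal problems on a Hilbert space with polynomial decay, we also determine the modes for the given norm. At the critical rate $s_k\asymp k^{-1/\kappa}$, the Onsager--Machlup functional has a unique minimizer, which is a weak mode, but there is no strong mode. For slower polynomial decay there is not even a weak mode.
\end{abstract}

\section{Introduction}

A maximum a posteriori (MAP) estimate is usually computed by minimizing a Tikhonov--Phillips functional. On a function space, where there is no Lebesgue density to maximize, it takes an argument to show that the minimizer is a most probable point. Dashti, Law, Stuart and Voss \cite{DLSV} formalized this property through strong modes, which are centers of small balls with asymptotically maximal probability. Weak modes \cite{HB,AKLS} only compete against one fixed center at a time, and they are closely tied to minimizers of the Onsager--Machlup functional. Specially constructed measures show that the two notions can differ \cite{LS,AKLS,KLS}.

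For Gaussian priors, the known results are positive. Building on \cite{DLSV}, Klebanov and Wacker \cite{KW} identified strong modes with Onsager--Machlup minimizers for diagonal priors on $\ell^p$. Kretschmann \cite{K} did so on Hilbert spaces for likelihoods that may be unbounded, with the aim of covering infinite-dimensional data with Gaussian or Laplacian noise. Lambley \cite{L} treated separable Banach spaces and continuous negative log-likelihoods with a subquadratic lower bound. See \cite{LST} for a recent account, and \cite{RZ} for the conjugate Gaussian case in operator learning.

These results start from Bayes' formula, which gives the posterior a density with respect to the prior. For infinite-dimensional data, this is a restriction on the model. In \cite{K} it is secured by a range condition: the forward map must take values among the admissible shifts of the noise. Denoising with an $H^1$ penalty already falls outside the scope of Bayes' formula in two space dimensions, see Example~\ref{ex:H1}. The posterior still exists as a conditional distribution, and the Tikhonov--Phillips solution exists at every finite resolution. If the problem is linear and the noise is Gaussian, then the posterior is Gaussian \cite{LPS}, and its mean is a strong mode by Anderson's inequality \cite{A}. For Laplacian noise, which \cite{K} uses to give $\ell^1$ data fitting a Bayesian meaning, the posterior is in general not symmetric. We know of no published result on its modes when Bayes' formula fails.

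\subsection{Contributions}

We consider linear observations $y_k=\ell_k(u)+\xi_k$ of a Gaussian unknown. The functionals $\ell_k$ satisfy a Riesz condition and have prior standard deviations $s_k\to0$ (Assumption~\ref{ass:obs}). The noise has a convex, Lipschitz, piecewise smooth negative log-density, whose regularity determines an exponent $\kappa\in\{3,5,6\}$ (Assumption~\ref{ass:noise}).

Theorem~\ref{thm:main} replaces the range condition by the necessary and sufficient condition $\sum s_k^\kappa<\infty$. If it holds, then the Tikhonov--Phillips solutions converge to a point that is the unique strong mode for every continuous norm, even though the posterior may be singular to the prior. If it fails, then no point is a weak mode for all continuous norms. The partial sums of the same series give the order of the mean squared Cameron--Martin distance between the MAP estimate and the conditional mean, up to an additive constant.

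For diagonal problems with polynomial decay, Theorem~\ref{thm:diag} describes the modes for the given Hilbert norm. At the critical rate, the Onsager--Machlup functional exists and has a unique minimizer, and yet the posterior has no strong mode. Thus, once the range condition is dropped, the question in the title of \cite{K} has a negative answer for a linear problem with a Gaussian prior and Laplacian noise, for almost all data.

The positive results rest on a version of Anderson's inequality for convex potentials that are not even, Proposition~\ref{prop:anderson}. Its error term depends only on the odd part of the potential. The even part, which is responsible for the blow-up of the potential as the resolution increases, costs nothing.

\subsection{Organization of this paper}

Section~\ref{sec:general} introduces the model, states the main result and proves it. Section~\ref{sec:diag} treats diagonal problems. Technical proofs for the two sections are given in Appendices~\ref{app:general} and~\ref{app:diag}.

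\section{Variational characterization without Bayes' formula}
\label{sec:general}

\subsection{Modes and the Onsager--Machlup functional}

Let $X$ be a separable Banach space and $\mu$ a Borel probability measure on $X$ with full support. A norm $q$ on $X$ is \emph{continuous} if $q\le C\norm{\cdot}_X$, and \emph{Hilbertian} if it comes from an inner product. We write $B_\eps(x)=\{v:q(v-x)<\eps\}$.

\begin{definition}[\cite{DLSV,HB,AKLS}]
A point $\hat x\in X$ is a \emph{strong mode} of $\mu$ for $q$ if
\[
 \lim_{\eps\to0}\ \sup_{x\in X}\frac{\mu(B_\eps(x))}{\mu(B_\eps(\hat x))}=1.
\]
It is a \emph{weak mode} if $\limsup_{\eps\to0}\mu(B_\eps(x))/\mu(B_\eps(\hat x))\le1$ for each $x\in X$. A function $I\colon X\to(-\infty,\infty]$, not identically infinite, is an \emph{exhaustive Onsager--Machlup functional} if
\[
 \lim_{\eps\to0}\frac{\mu(B_\eps(x))}{\mu(B_\eps(x'))}=e^{I(x')-I(x)}
 \quad\text{for all }x,x'\in X\text{ with }I(x')<\infty.
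\]
\end{definition}

Every strong mode is a weak mode. The word exhaustive, used as in \cite{LST}, expresses the $M$-property of \cite{AKLS}. If such a functional exists, then its minimizers are exactly the weak modes.

\subsection{Bayesian set-up}

Let $\mu_0$ be a centered Gaussian measure with full support on $X$, and let $(E,\ip{\cdot,\cdot})$ be its Cameron--Martin space. For $f\in X^*$, define $Rf\in E$ by $f(h)=\ip{Rf,h}$ for $h\in E$. Then $\norm{Rf}_E^2$ is the variance of $f$ under $\mu_0$. For $h\in E$, let $\tilde h$ be a Borel version of the associated measurable linear functional, with $\widetilde{Rf}=f$. We refer to \cite{Bog} for these notions.

The unknown is $u\sim\mu_0$, and the data are
\begin{equation}\label{eq:model}
 y_k=\ell_k(u)+\xi_k,\qquad k\in\N.
\end{equation}
Here $\ell_k\in X^*$, and the $\xi_k$ are i.i.d.\ with density $e^{-V}$ and independent of $u$. Almost sure statements refer to this joint law. Put $t_k=R\ell_k$ and $s_k=\norm{t_k}_E$.

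\begin{assumption}\label{ass:obs}
The numbers $s_k$ are positive and tend to $0$. There is $C_R\ge1$ such that
\[
 C_R^{-1}\sum_k a_k^2s_k^2\le\Big\lVert\sum_k a_kt_k\Big\rVert_E^2\le C_R\sum_ka_k^2s_k^2
\]
for all finitely supported real sequences $(a_k)$.
\end{assumption}

The inequalities say that the prior correlation matrix of the $\ell_k(u)$ is bounded and boundedly invertible on $\ell^2$. They hold for diagonal problems. They also hold if the $\ell_k(u)$ are wavelet coefficients of $Ku$, provided that the prior variance of $(Ku,g)_{L^2}$ is comparable to $\norm{g}_{H^{-s}}^2$ and the wavelets characterize $H^{-s}$. This is the structure behind the wavelet--vaguelette decomposition \cite{D}.

\begin{assumption}\label{ass:noise}
The function $V\colon\R\to\R$ is convex and $L$-Lipschitz. There is a nonempty finite set $S$ such that $V\in C^3(\R\setminus S)$, with $V''$ and $V'''$ bounded on $\R\setminus S$.
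\end{assumption}

Exactly one of the following cases occurs, and it defines the numbers $j$ and $\kappa$.
\begin{center}
\begin{tabular}{lccl}
regularity of $V$ & $j$ & $\kappa$ & example\\ \hline
$V'$ has a jump & $0$ & $3$ & Laplacian noise\\
$V\in C^1(\R)$ and $V''$ has a jump & $1$ & $5$ & Huber noise\\
$V\in C^2(\R)$ & $2$ & $6$ & logistic noise
\end{tabular}
\end{center}
The Laplacian model $y=Ku+\eta$ of \cite{K}, whose noise covariance has eigenpairs $(\lambda_k,e_k)$, takes the form \eqref{eq:model} with $\ell_k=\sqrt{2/\lambda_k}\,(K\cdot,e_k)$ and $V(z)=|z|+\log2$.

Given the first $n$ observations, the posterior and the Tikhonov--Phillips functional are
\[
 \mu_n\propto e^{-\Phi_n}\mu_0,\qquad I_n=\Phi_n+\tfrac12\norm{\cdot}_E^2,
 \qquad\text{where }\Phi_n(x)=\sum_{k\le n}V(y_k-\ell_k(x)).
\]
Let $m_n$ be the mean of $\mu_n$ and $\hat u_n$ the unique minimizer of $I_n$ on $E$. Let $\mu^y=\mu_\infty$ be the regular conditional distribution of $u$ given all observations, and $m=m_\infty$ its mean. By martingale convergence, almost surely $\mu_n\to\mu^y$ weakly and $m_n\to m$ in $X$.

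\begin{proposition}\label{prop:bayes}
Let Assumptions~\ref{ass:obs} and~\ref{ass:noise} hold. If $\sum s_k^2<\infty$, then $\mu^y\ll\mu_0$ almost surely. Otherwise, $\mu^y\perp\mu_0$ almost surely.
\end{proposition}

This is essentially Shepp's theorem \cite{Sh}. The proof is in Appendix~\ref{app:general}.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:obs} and~\ref{ass:noise} hold.
\begin{enumerate}
\item There are $c,C>0$ such that, for all $n\in\N$,
\[
 c\sum_{k\le n}s_k^\kappa-C\le\E\norm{\hat u_n-m_n}_E^2\le C\sum_{k\le n}s_k^\kappa.
\]
\item If $\sum s_k^\kappa<\infty$, then $\hat u_n$ converges in probability in $X$ to a limit $\hat u=\hat u(y)$. For almost every $y$ and every continuous norm, $\hat u$ is a strong mode of $\mu^y$ and its only weak mode.
\item If $\sum s_k^\kappa=\infty$, then for almost every $y$ and every $x\in X$ there is a continuous Hilbertian norm for which $x$ is not a weak mode of $\mu^y$.
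\end{enumerate}
\end{theorem}

The exceptional set in (ii) does not depend on the norm. The norm in (iii) may depend on $x$ and $y$. Negative results for a fixed norm follow in Section~\ref{sec:diag}.

The exponents can be read as follows. A singularity of $V$ matters for the $k$th observation only if the residual lies within about $s_k$ of it. This has probability of order $s_k$, and it separates mean and mode by about $s_k^{1+j}$ prior standard deviations. A nonzero third derivative separates them by about $s_k^3$ with probability of order one. The expected squared separation is therefore of order $s_k^{3+2j}+s_k^6\asymp s_k^\kappa$.

\subsection{Auxiliary results}

Assumptions~\ref{ass:obs} and~\ref{ass:noise} are in force from now on. The letters $c,C$ denote positive constants that depend only on the model and may change from line to line. The four lemmas of this subsection are proved in Appendix~\ref{app:general}.

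Let $\psi$ be the right derivative of $V$. With the convention $|z|^0=1$, put
\[
 \delta(r)=\dist(r,S),\qquad
 \Gamma(r,z)=z^2+|z|^j\one_{\{\delta(r)\le|z|\}},\qquad
 \gamma(r,s)=s^6+s^{2+2j}e^{-\delta(r)^2/(4s^2)}.
\]
We call $Z$ \emph{$s$-sub-Gaussian} if $\E e^{\lambda Z}\le e^{\lambda^2s^2/2}$ for all $\lambda\in\R$. Such a variable is centered.

\begin{lemma}\label{lem:noise}
\begin{enumerate}
\item For $r\in\R$ and $p\in\partial V(r)$ there is $a\in\R$ with $|\psi(r+z)-p-az|\le C\Gamma(r,z)$ for all $z$. If $Z$ is $s$-sub-Gaussian, then $s^2\E\Gamma(r,Z)^2\le C\gamma(r,s)$.
\item Fix $b\in(0,1]$. For all small $s>0$ there is an interval $U(s)$, contained in a fixed bounded set, with length $|U(s)|\asymp s^{\kappa-2-2j}$ and $\dist(U(s),S)\ge cs$, such that
\[
 |\E\psi(r+Z)-\psi(r)|\ge cs^j
\]
whenever $r\in U(s)$ and $Z$ is $s$-sub-Gaussian with $\E Z^2\ge bs^2$. Here the constants may depend on $b$.
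\end{enumerate}
\end{lemma}

By Assumption~\ref{ass:obs}, the closed span of the $t_k$ contains a dual system $(h_k)$ with $\ell_l(h_k)=\one_{\{k=l\}}$. It satisfies $s_k^2\norm{h_k}_E^2\le C_R$ and
\begin{equation}\label{eq:bessel}
 \sum_k\Big(s_k^2\ip{h_k,d}^2+s_k^{-2}\ell_k(d)^2\Big)\le2C_R\norm d_E^2\qquad\text{for all }d\in E.
\end{equation}
Let $H$ be the set of rational linear combinations of the $h_k$ and of the elements of a countable dense subset of $\{t_1,t_2,\dots\}^\perp$. Then $H$ is countable and dense in $E$, and for each $h\in H$ only finitely many $\ell_k(h)$ are nonzero.

For $k\le n\le\infty$, define
\[
 \bar r_{k,n}=y_k-\ell_k(m_n),\qquad \bar p_{k,n}=\int\psi(y_k-\ell_k(x))\,\mu_n(\di x).
\]
For finite $n$, put $r_{k,n}=y_k-\ell_k(\hat u_n)$. The optimality condition for $\hat u_n$ reads
\begin{equation}\label{eq:opt}
 \hat u_n=\sum_{k\le n}p_{k,n}t_k\qquad\text{with }p_{k,n}\in\partial V(r_{k,n}).
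\end{equation}

\begin{lemma}\label{lem:post}
There is a constant $b\in(0,1]$ such that the following holds almost surely for all $k\le n\le\infty$.
\begin{enumerate}
\item If $f\in X^*$ and $\norm{Rf}_E\le1$, then $f-f(m_n)$ is $1$-sub-Gaussian under $\mu_n$, and $e^{f^2/4}\mu_n$ is a finite log-concave measure.
\item $\int\tilde h_k\,\di\mu_n=\bar p_{k,n}$ and $\Var_{\mu_n}(\ell_k)\ge bs_k^2$. For finite $n$, we have $m_n=\sum_{k\le n}\bar p_{k,n}t_k$.
\item For $h\in H$ and Borel sets $A\subset X$,
\[
 \mu^y(A+h)=\int_A\exp\Big(-\tilde h(x)-\tfrac12\norm h_E^2-\sum_k\big[V(y_k-\ell_k(x+h))-V(y_k-\ell_k(x))\big]\Big)\mu^y(\di x).
\]
\item The measure $\mu^y$ has full support. For each continuous norm, it gives mass zero to all spheres and has at most one weak mode.
\end{enumerate}
\end{lemma}

Take $U(s)$ from Lemma~\ref{lem:noise} for this $b$, and let $A_{k,n}$ be the event $\{\bar r_{k,n}\in U(s_k)\}$.

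\begin{lemma}\label{lem:resid}
\begin{enumerate}
\item For $k\le n<\infty$, both $r=r_{k,n}$ and $r=\bar r_{k,n}$ satisfy
\[
 \Pb[\delta(r)\le z]\le C(z+s_k^2)\quad\text{for }z\ge0,\qquad \E\gamma(r,s_k)\le Cs_k^\kappa.
\]
\item There is $k_0$ such that $s_k^{2+2j}\Pb[A_{k,n}]\ge cs_k^\kappa$ for $k_0\le k\le n\le\infty$. If $\sum s_k^\kappa=\infty$, then $\sum_{k\ge k_0}s_k^{2+2j}\one_{A_{k,\infty}}=\infty$ almost surely.
\end{enumerate}
\end{lemma}

For finite $n$, Lemma~\ref{lem:post}(ii) and \eqref{eq:opt} show that $d=\hat u_n-m_n$ solves
\begin{equation}\label{eq:EL}
 \bar p_{k,n}+\ip{h_k,d}\in\partial V\big(\bar r_{k,n}-\ell_k(d)\big)\qquad\text{for all }k\le n.
\end{equation}
This form of the optimality condition remains meaningful for $n=\infty$.

\begin{lemma}\label{lem:EL}
The following holds almost surely. If $x\in X$ is a weak mode of $\mu^y$ for every continuous Hilbertian norm, then $d=x-m$ lies in $E$ and solves \eqref{eq:EL} with $n=\infty$.
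\end{lemma}

The last tool is the extension of Anderson's inequality. Its proof combines the Pr\'ekopa--Leindler inequality with strong convexity and lets a weight tend to zero, a method due to Maurey \cite{M} and Bobkov and Ledoux \cite{BL}.

\begin{proposition}\label{prop:anderson}
Let $\Psi(v)=\phi(f_1(v),\dots,f_N(v))$, where $f_i\in X^*$ and $\phi$ is convex and Lipschitz. Define $\nabla\Psi=\sum_i(\partial_i\phi)Rf_i$ by a measurable choice of subgradients of $\phi$, and put
\[
 \Psi^e(v)=\frac{\Psi(v)+\Psi(-v)}2,\qquad G(v)=\frac{\nabla\Psi(v)+\nabla\Psi(-v)}2.
\]
Let $K\subset X$ be nonempty, open, convex and symmetric, and let $\nu$ be the probability measure proportional to $\one_Ke^{-\Psi^e}\mu_0$. Then, for all $x\in X$,
\[
 \int_{x+K}e^{-\Psi}\,\di\mu_0\le\exp\Big(\frac12\int\norm G_E^2\,\di\nu\Big)\int_Ke^{-\Psi^e}\,\di\mu_0.
\]
\end{proposition}

\begin{proof}
First let $\mu_0$ be the standard Gaussian measure on a Euclidean space. Put $W^\pm(v)=\frac12|v|^2+\Psi(\pm v)$ and $W^e=\frac12(W^++W^-)$. At a point $w$, the vector $g=w+\frac12(\nabla\Psi(w)-\nabla\Psi(-w))$ is a subgradient of $W^e$, and $g\pm G(w)$ are subgradients of $W^\pm$.

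Let $0<\lambda<\frac12$, $v\in K$ and $v_\pm\in K\pm x$. Then $w=(1-2\lambda)v+\lambda v_++\lambda v_-$ lies in $K$. We add the subgradient inequalities at $w$, using strong convexity for $W^\pm$. The terms containing $g$ cancel, so that
\begin{align*}
 (1-2\lambda)W^e(v)+\lambda W^+(v_+)+\lambda W^-(v_-)
 &\ge W^e(w)+\lambda\sum_\pm\Big(\pm\ip{G(w),v_\pm-w}+\tfrac12|v_\pm-w|^2\Big)\\
 &\ge W^e(w)-\lambda|G(w)|^2.
\end{align*}
Write $M_e=\int_Ke^{-W^e}$ and $M_x=\int_{K+x}e^{-W^+}=\int_{K-x}e^{-W^-}$. The Pr\'ekopa--Leindler inequality for three functions gives
\[
 M_e^{1-2\lambda}M_x^{2\lambda}\le M_e\int e^{\lambda|G|^2}\,\di\nu.
\]
Take logarithms, divide by $2\lambda$ and let $\lambda\to0$. Since $G$ is bounded, the claim follows.

In general, choose an orthonormal basis $(e_i)$ of $E$ inside $RX^*$ whose first elements span the $Rf_i$. Then $P_Mv=\sum_{i\le M}\tilde e_i(v)e_i\to v$ for $\mu_0$-almost all $v$ \cite[Thm.~3.5.1]{Bog}, and $\Psi$ and $G$ are invariant under $P_M$ for large $M$. The boundary of $x+K$ is $\mu_0$-null for every $x$, because $t\mapsto\mu_0(x+tK)$ is positive and log-concave on $(0,\infty)$, hence continuous. Dominated convergence now gives the claim for $x$ in the linear span of the $e_i$. This span is dense in $X$, and the left-hand side is continuous in $x$.
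\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Ad (i): By Lemma~\ref{lem:post}(ii), the vector $\sum_{k\le n}(\bar p_{k,n}-\psi(\bar r_{k,n}))t_k$ is a subgradient of $I_n$ at $m_n$. As $I_n$ is $1$-strongly convex, its norm bounds $\norm{\hat u_n-m_n}_E$. For fixed data, $\bar p_{k,n}$ is the mean of $\psi(\bar r_{k,n}+Z)$, where $Z=\ell_k(m_n)-\ell_k$ is $s_k$-sub-Gaussian under $\mu_n$ with variance at least $bs_k^2$. Lemma~\ref{lem:noise}(i) therefore gives
\[
 \norm{\hat u_n-m_n}_E^2\le C_R\sum_{k\le n}s_k^2\big(\bar p_{k,n}-\psi(\bar r_{k,n})\big)^2\le C\sum_{k\le n}\gamma(\bar r_{k,n},s_k).
\]
The upper bound follows from Lemma~\ref{lem:resid}(i).

Next, let $n\le\infty$ and let $d\in E$ solve \eqref{eq:EL}. We claim that
\begin{equation}\label{eq:lower}
 \sum_{k_0\le k\le n}s_k^{2+2j}\one_{A_{k,n}}\le C\norm d_E^2.
\end{equation}
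By \eqref{eq:bessel}, it suffices to show that $s_k^{2+2j}\le C(s_k^2\ip{h_k,d}^2+s_k^{-2}\ell_k(d)^2)$ on $A_{k,n}$. This is clear if $|\ell_k(d)|\ge\delta(\bar r_{k,n})$, since $\delta(\bar r_{k,n})\ge cs_k$. Otherwise, the segment between $\bar r_{k,n}$ and $\bar r_{k,n}-\ell_k(d)$ avoids $S$. Then Lemma~\ref{lem:noise}(ii) and \eqref{eq:EL} yield
\[
 cs_k^j\le|\bar p_{k,n}-\psi(\bar r_{k,n})|\le|\ip{h_k,d}|+C|\ell_k(d)|,
\]
which proves \eqref{eq:lower}. For the lower bound in (i), take $d=\hat u_n-m_n$ and use Lemma~\ref{lem:resid}(ii).

Ad (iii): By Lemma~\ref{lem:resid}(ii) and \eqref{eq:lower}, almost surely \eqref{eq:EL} with $n=\infty$ has no solution in $E$. Lemma~\ref{lem:EL} gives the claim.

Ad (ii): We first prove an estimate for finite data. Fix $N<n$, a continuous norm $q$ and $\eps>0$, and put
\begin{equation}\label{eq:D}
 D_k(z)=V(r_{k,n}-z)-V(r_{k,n})+p_{k,n}z.
\end{equation}
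This function is convex and $2L$-Lipschitz, and $0\le D_k(z)\le2L|z|$. By \eqref{eq:opt} and the Cameron--Martin formula,
\[
 \mu_n(\hat u_n+\di v)=Z_n^{-1}\exp\Big(-\sum_{k\le n}D_k(\ell_k(v))\Big)\mu_0(\di v)
\]
with a normalizing constant $Z_n$. We apply Proposition~\ref{prop:anderson} with $K=B_\eps(0)$ and $\Psi=\sum_{N<k\le n}D_k\circ\ell_k$. Here
\[
 G(v)=\sum_{N<k\le n}\Big(p_{k,n}-\frac{\psi(r_{k,n}-\ell_k(v))+\psi(r_{k,n}+\ell_k(v))}2\Big)t_k.
\]
By Lemma~\ref{lem:noise}(i), the coefficient of $t_k$ is at most $C\Gamma(r_{k,n},\ell_k(v))$ in modulus. The measure $\nu$ is even and has a log-concave density with respect to $\mu_0$. Hence each $f\in X^*$ is $\norm{Rf}_E$-sub-Gaussian under $\nu$, see (F1) in Appendix~\ref{app:general}. Put $M_e=\int_Ke^{-\Psi^e}\di\mu_0$. Dropping the nonnegative terms $D_1,\dots,D_N$, we obtain for all $x\in X$
\[
 Z_n\,\mu_n(B_\eps(x))\le M_e\exp\Big(C\sum_{N<k\le n}\gamma(r_{k,n},s_k)\Big).
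\]
On the other hand, averaging over $v$ and $-v$ and using Jensen's inequality gives
\[
 Z_n\,\mu_n(B_\eps(\hat u_n))\ge\int_K\exp\Big(-\Psi^e-2L\sum_{k\le N}|\ell_k|\Big)\di\mu_0
 \ge M_e\exp\Big(-2L\sum_{k\le N}\int|\ell_k|\,\di\nu\Big).
\]
Let $q^*$ be the dual norm of $q$. Then
\[
 \int|\ell_k|\,\di\nu\le\omega_k(\eps):=\inf_{q^*(f)<\infty}\big(\eps q^*(f)+\norm{t_k-Rf}_E\big).
\]
The $q$-continuous functionals separate points, so their images under $R$ are dense in $E$. Thus $\omega_k(\eps)\to0$ as $\eps\to0$. Altogether,
\begin{equation}\label{eq:finite}
 \sup_{x\in X}\frac{\mu_n(B_\eps(x))}{\mu_n(B_\eps(\hat u_n))}
 \le\exp\Big(2L\sum_{k\le N}\omega_k(\eps)+C\sum_{N<k\le n}\gamma(r_{k,n},s_k)\Big).
\end{equation}

To pass to the limit, choose $1\le w_k\uparrow\infty$ with $\sum w_ks_k^\kappa<\infty$, and put
\[
 \Xi_n=\norm{\hat u_n-m_n}_E^2+\sum_{k\le n}w_k\gamma(r_{k,n},s_k).
\]
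By (i) and Lemma~\ref{lem:resid}(i), $\sup_n\E\Xi_n<\infty$. Hence $\liminf_n\Xi_n<\infty$ almost surely. Fix such data and any subsequence on which $\Xi_n$ is bounded, by $M$ say. Since $m_n\to m$ and $E$ embeds compactly into $X$, the points $\hat u_n$ along this subsequence form a relatively compact set. Let $\hat u$ be a cluster point. Spheres are $\mu^y$-null and $\mu_n\to\mu^y$ weakly, so \eqref{eq:finite} implies
\[
 \sup_{x\in X}\frac{\mu^y(B_\eps(x))}{\mu^y(B_\eps(\hat u))}\le\exp\Big(2L\sum_{k\le N}\omega_k(\eps)+\frac{CM}{w_N}\Big).
\]
Letting $\eps\to0$ and then $N\to\infty$ shows that $\hat u$ is a strong mode for every continuous norm.

By Lemma~\ref{lem:post}(iv), $\hat u$ is the only weak mode, so it does not depend on the choices made. Thus $\hat u_n\to\hat u$ along every subsequence on which $\Xi_n$ is bounded. In particular, $\hat u$ is measurable, and $\one_{\{\Xi_n\le M\}}\norm{\hat u_n-\hat u}_X\to0$ almost surely for each $M$. Since $\Pb[\Xi_n>M]\le C/M$, convergence in probability follows.
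\end{proof}

\section{Diagonal linear problems}
\label{sec:diag}

We now fix the norm and show that the threshold is the same.

\subsection{Set-up and result}

Let $X$ be a Hilbert space with orthonormal basis $(\varphi_k)$, and let the prior covariance have eigenpairs $(\sigma_k^2,\varphi_k)$. We use the coordinates $x_k=(x,\varphi_k)_X/\sigma_k$, so that $\norm x_E^2=\sum x_k^2$ and $\norm x_X^2=\sum\sigma_k^2x_k^2$. We assume that
\begin{equation}\label{eq:diag}
 \ell_k(x)=s_kx_k,\qquad s_k\asymp k^{-a},\qquad\sigma_k\asymp k^{-\alpha},\qquad a>0,\quad\alpha>\tfrac12.
\end{equation}
Then Assumption~\ref{ass:obs} holds. All balls in this section refer to $\norm\cdot_X$.

The minimization of $I_n$ decouples. Hence $r_k=r_{k,n}$, $p_k=p_{k,n}$ and the functions $D_k$ in \eqref{eq:D} depend only on $y_k$, and they are independent for different $k$. The points $\hat u_n$ converge in $X$ to the point $\hat u$ with coordinates $s_kp_k$. Under $\mu^y$, the coordinates $v_k$ of $u-\hat u$ are independent, with densities proportional to $e^{-W_k}$, where
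\[
 W_k(v)=\tfrac12v^2+D_k(s_kv).
\]
Define
\[
 I(\hat u+x)=\sum_kW_k(x_k)\in[0,\infty]\qquad\text{for }x\in X.
\]
For $x\in E$, this is the limit of $I_n(\hat u_n+x)-\min I_n$. The unique minimizer of $I$ is $\hat u$.

\begin{theorem}\label{thm:diag}
Under Assumption~\ref{ass:noise} and \eqref{eq:diag}, the following holds almost surely.
\begin{enumerate}
\item If $a\ge1/\kappa$, then $I$ is an exhaustive Onsager--Machlup functional of $\mu^y$, and it is finite exactly on $\hat u+E$. In particular, $\hat u$ is the unique weak mode.
\item If $a>1/\kappa$, then $\hat u$ is a strong mode. If $a=1/\kappa$, then
\[
 1<\limsup_{\eps\to0}\ \sup_{x\in X}\frac{\mu^y(B_\eps(x))}{\mu^y(B_\eps(\hat u))}<\infty,
\]
and $\mu^y$ has no strong mode.
\item If $a<1/\kappa$, then $\mu^y$ has no weak mode.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:H1}
On the $d$-dimensional torus, take the Gaussian prior with $E=H^1$ on $X=H^{-\rho}$, where $\rho>d/2-1$. Observe the real Fourier coefficients of $u$ with independent Laplacian errors. The corresponding regularization is $\ell^1$ data fitting with an $H^1$ penalty. Here $a=1/d$, $\alpha=(1+\rho)/d$ and $\kappa=3$, and we obtain the following table.
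\begin{center}
\begin{tabular}{lcccc}
 & $d=1$ & $d=2$ & $d=3$ & $d\ge4$\\ \hline
Bayes' formula holds & yes & no & no & no\\
$\hat u$ is a strong mode & yes & yes & no & no\\
$\hat u$ is a weak mode & yes & yes & yes & no
\end{tabular}
\end{center}
For Huber noise the critical dimension is $5$, and for logistic noise it is $6$.
\end{example}

\subsection{Gaussian smoothing of the posterior}

As is customary for small ball probabilities of sums of independent variables \cite{Lif}, we pass to the Laplace transform. For $x\in X$ and $t,\theta>0$, put $F_x(t)=\mu^y(B_{\sqrt{2t}}(\hat u+x))$ and
\[
 \Lambda_\theta(x)=\int e^{-\theta\norm{u-\hat u-x}_X^2/2}\,\mu^y(\di u)=\theta\int_0^\infty e^{-\theta t}F_x(t)\,\di t.
\]
The next two lemmas are proved in Appendix~\ref{app:diag}. The first compares $\Lambda$ with $F$, and the second estimates $\Lambda$.

\begin{lemma}\label{lem:tauber}
For each $x\in X$,
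\[
 \limsup_{\theta\to\infty}\frac{\Lambda_\theta(x)}{\Lambda_\theta(0)}\le\limsup_{t\to0}\frac{F_x(t)}{F_0(t)},
\]
and the same holds with $\sup_x$ inside both upper limits. Conversely,
\[
 \sup_{t,x}\frac{F_x(t)}{F_0(t)}\le C\sup_{\theta,x}\frac{\Lambda_\theta(x)}{\Lambda_\theta(0)}.
\]
\end{lemma}

\begin{lemma}\label{lem:heat}
The following holds almost surely.
\begin{enumerate}
\item If $a\ge1/\kappa$, then $\sup_{\theta,x}\Lambda_\theta(x)/\Lambda_\theta(0)<\infty$.
\item If $a=1/\kappa$, then $\limsup_{\theta\to\infty}\sup_x\Lambda_\theta(x)/\Lambda_\theta(0)>1$.
\item If $a<1/\kappa$, then $\limsup_{\theta\to\infty}\Lambda_\theta(x)/\Lambda_\theta(0)=\infty$ for some $x\in X$.
\end{enumerate}
\end{lemma}

\subsection{Modes of the posterior}

\begin{proof}[Proof of Theorem~\ref{thm:diag}]
The function
\[
 f_\eps(x)=\log\frac{\mu^y(B_\eps(\hat u+x))}{\mu^y(B_\eps(\hat u))}
\]
is concave and continuous on $X$ by Lemma~\ref{lem:post}, and $f_\eps(0)=0$. Let $x^{>N}$ denote $x$ with its first $N$ coordinates set to zero. On $B_\eps(\hat u+x^{>N})$ we have $|v_k|\le\eps/\sigma_k$ for $k\le N$. Shifting these $N$ coordinates gives
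\begin{equation}\label{eq:split}
 f_\eps(x)=f_\eps(x^{>N})-\sum_{k\le N}W_k(x_k)+o(1)\qquad\text{as }\eps\to0.
\end{equation}
If $x\ne0$, then the sum is positive for large $N$. So no point other than $\hat u$ can be a weak mode.

Ad (iii): By Lemmas~\ref{lem:tauber} and~\ref{lem:heat}(iii), $\hat u$ is not a weak mode either.

Ad (ii): For $a>1/\kappa$, apply Theorem~\ref{thm:main}(ii). For $a=1/\kappa$, both inequalities follow from Lemmas~\ref{lem:tauber} and~\ref{lem:heat}. Thus the only candidate $\hat u$ is not a strong mode.

Ad (i): By the same lemmas, $f_\eps\le C_0$ on $X$ for all $\eps$, where $C_0=C_0(y)<\infty$. If $x\notin E$, then $\sum W_k(x_k)\ge\frac12\sum x_k^2=\infty$, and \eqref{eq:split} gives $f_\eps(x)\to-\infty$.

For $x\in E$ we also need a lower bound. Let $z$ have finitely many nonzero coordinates and $\norm z_E\le1$, and let $\E_\eps$ denote expectation under $\mu^y$ conditioned on $B_\eps(\hat u)$. Jensen's inequality yields
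\begin{equation}\label{eq:second}
 f_\eps(z)+f_\eps(-z)\ge-\sum_k\E_\eps\big[W_k(v_k+z_k)+W_k(v_k-z_k)-2W_k(v_k)\big].
\end{equation}
If $j\ge1$, then $V'$ is Lipschitz and each bracket is at most $Cz_k^2$. If $j=0$, it is at most
\begin{equation}\label{eq:kink}
 Cz_k^2+Cs_k|z_k|\sum_{r_*\in S}\one\big\{|v_k-(r_k-r_*)/s_k|\le|z_k|\big\}.
\end{equation}
In this case, let $\mathcal K=\{k:\delta(r_k)\le s_k^2\}$. By Lemma~\ref{lem:resid}(i), $\E\sum_{k\in\mathcal K}s_k^2\le C\sum s_k^4<\infty$. By the Cauchy--Schwarz inequality, the sum of \eqref{eq:kink} over $\mathcal K$ is therefore almost surely bounded, uniformly in $z$.

For $k\notin\mathcal K$ we have $|r_k-r_*|/s_k>s_k$ for all $r_*\in S$. The conditional density of $v_k$ is the product of $e^{-W_k}$ and a nonincreasing function of $|v|$. It is thus unimodal with mode $0$, and hence at most $1/|v|$. Consequently, each event in \eqref{eq:kink} has conditional probability at most $4|z_k|/s_k$, and the expectation of \eqref{eq:kink} is at most $Cz_k^2$.

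In all cases, \eqref{eq:second} and $f_\eps(-z)\le C_0$ give $f_\eps(z)\ge-C_1$, with $C_1=C_1(y)$ independent of $\eps$ and $z$. By continuity, this extends to the unit ball of $E$. Concavity and $f_\eps(0)=0$ then imply $|f_\eps(z)|\le C_1\norm z_E$ on that ball. For $x\in E$ and large $N$, \eqref{eq:split} now gives
\[
 \limsup_{\eps\to0}\Big|f_\eps(x)+\sum_{k\le N}W_k(x_k)\Big|\le C_1\norm{x^{>N}}_E.
\]
The right-hand side tends to $0$ as $N\to\infty$. Hence the series converges, and $f_\eps(x)\to-I(\hat u+x)$.
\end{proof}

\section*{Conclusion}

For the linear problems considered here, the interpretation of Tikhonov--Phillips regularization as MAP estimation survives the failure of Bayes' formula. It holds for all continuous norms exactly when the MAP estimate and the conditional mean stay at bounded mean square Cameron--Martin distance as the resolution increases. The regularity of the noise density determines when this happens. In diagonal problems at the critical rate, weak and strong modes differ for almost all data. Nonlinear forward maps and observations without the Riesz property are not covered by these results.

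\appendix

\section{Proofs of section~\ref{sec:general}}
\label{app:general}

We use the following published facts on log-concave measures.
\begin{enumerate}[label=(F\arabic*)]
\item Let the probability measure $\nu$ have a log-concave density with respect to $\mu_0$. Then $\nu$ is log-concave and $\Var_\nu(f)\le\norm{Rf}_E^2$ for $f\in X^*$ \cite{Bor,BrL}. Applying this to the exponential tilts of $\nu$ shows that $f-\int f\,\di\nu$ is $\norm{Rf}_E$-sub-Gaussian.
\item Weak limits and continuous linear images of log-concave measures are log-concave. A log-concave probability measure on $\R^N$ with full support has a positive, continuous, log-concave density \cite{Bor}. If such measures converge weakly to another one, then their densities converge locally uniformly \cite[Prop.~2]{CS}.
\item A log-concave probability density $\rho$ on $\R^N$ with barycenter $z$ satisfies $\sup\rho\le e^N\rho(z)$ \cite{Fr}. If $N=1$ and its variance is $\varsigma^2$, then $\frac1{12}\le\varsigma^2(\sup\rho)^2\le1$ \cite{BC}.
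\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
The noise density is positive and has finite Fisher information. By \cite{Sh}, the law of $(\xi_k)$ is therefore equivalent to its shifts by vectors in $\ell^2$. If $\sum s_k^2<\infty$, then $(\ell_k(u))\in\ell^2$ almost surely, so the model is dominated and Bayes' formula applies.

Now let $Q_n=\sum_{k\le n}s_k^2\to\infty$, and put $T_n(x,y)=Q_n^{-1}\sum_{k\le n}\ell_k(x)(y_k-\E\xi_k)$. By \eqref{eq:bessel}, $\sum_{k,l\le n}\ip{t_k,t_l}^2\le CQ_n$. Hence $T_n(u,y)$ has mean $1$ and variance $O(1/Q_n)$. If $u'\sim\mu_0$ is independent of $y$, then $T_n(u',y)$ has mean $0$ and variance $O(1/Q_n)$. So the laws of $(u,y)$ and $(u',y)$ are singular, and the claim follows by taking sections.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
(i) Let $a$ be the right limit of $V''$ at $r$. If $\delta(r)>|z|$ or $j=2$, then Taylor's formula gives the bound $Cz^2$. In the remaining cases, the expression is at most $C|z|$ for $j=1$ and at most $C(1+z^2)$ for $j=0$. The second claim follows from the Cauchy--Schwarz inequality, the sub-Gaussian moment bounds and $\Pb[|Z|\ge\delta]\le2e^{-\delta^2/(2s^2)}$.

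(ii) We have $\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge cs$, and the negative part of $Z$ has mean $\frac12\E|Z|$. By the Paley--Zygmund inequality, there is $\eta=\eta(b)>0$ with $\Pb[Z\le-3\eta s]\ge\eta$.

For $j\le1$, let $V^{(j+1)}$ jump by $J\ne0$ at $r_*$, and put $U(s)=[r_*+\eta s,r_*+2\eta s]$. If $j=0$, then $\psi(z)=\psi(r_*)-J\one_{\{z<r_*\}}+O(|z-r_*|)$ on $\R$. For $r\in U(s)$ this gives
\[
 |\E\psi(r+Z)-\psi(r)|\ge|J|\eta-Cs.
\]
If $j=1$, then $\psi(z)$ is the sum of an affine function, $J(r_*-z)_+$ and $O(|z-r_*|^2)$. The lower bound is then $|J|\eta^2s-Cs^2$.

If $j=2$, then $\psi$ is $C^1$, bounded and not constant. So $\psi''$ has a fixed sign and $|\psi''|\ge c$ on some compact interval disjoint from $S$. Let $U(s)$ be its middle half. For $r\in U(s)$, Taylor's formula gives $\pm(\psi(r+z)-\psi(r)-\psi'(r)z)\ge cz^2-Cz^4$ for all $z$, with the sign of $\psi''$. Taking expectations yields the lower bound $cbs^2-Cs^4$.
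\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:post}]
(i) For finite $n$, this follows from (F1), since $e^{f^2/4}\mu_0$ is a multiple of a Gaussian measure. As $m_n\to m$, the sub-Gaussian bound passes to the limit, and it gives $\sup_n\int e^{f^2/3}\di\mu_n<\infty$. Hence $e^{f^2/4}\mu_n\to e^{f^2/4}\mu^y$ weakly, and (F2) applies.

(ii) For finite $n$, Gaussian integration by parts gives $\int\tilde h\,\di\mu_n=\sum_{k\le n}\bar p_{k,n}\ell_k(h)$ for $h\in E$. This contains both identities. Integrating $(\ell_k-\ell_k(m_n))e^{-\Phi_n}$ by parts in the direction $h_k$, we find
\[
 1=\Cov_{\mu_n}\big(\ell_k,\tilde h_k-\psi(y_k-\ell_k)\big)\le\Var_{\mu_n}(\ell_k)^{1/2}\big(\norm{h_k}_E+L\big).
\]
Here the variance bound in (F1) extends to $\tilde h_k$ by approximation, since $\di\mu_n/\di\mu_0$ is bounded. As $s_k(\norm{h_k}_E+L)$ is bounded, the lower bound on the variance follows. Martingale convergence covers $n=\infty$.

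(iii) For $\mu_n$ with $n$ large, this is the Cameron--Martin formula. Both sides are then conditional expectations, given $y_1,\dots,y_n$, of integrable variables that do not depend on $n$. Let $n\to\infty$ for all $h\in H$ and all $A$ in a countable algebra that generates the Borel sets.

(iv) By (iii), the support is invariant under the dense set $H$, so it is $X$. The function $\eps\mapsto\mu^y(B_\eps(x))$ is positive and log-concave, hence continuous, so spheres are null.

Suppose that $x\ne x'$ are weak modes for $q$. Choose a $q$-continuous $f$ with $\norm{Rf}_E\le1$ and $f(x-x')\ne0$. Log-concavity of $e^{f^2/4}\mu^y$ gives
\[
 \liminf_{\eps\to0}\frac{\mu^y(B_\eps(\frac{x+x'}2))}{\sqrt{\mu^y(B_\eps(x))\,\mu^y(B_\eps(x'))}}\ge e^{f(x-x')^2/16}>1,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resid}]
We leave out observations, as is common in high-dimensional robust regression \cite{EK}. Let $m'$ be the conditional mean computed without the observations in a finite set $\mathcal J\subset\{l:l\le n\}$. Then
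\begin{equation}\label{eq:loo}
 |\ell_k(m_n-m')|\le Ls_k\sum_{l\in\mathcal J}s_l.
\end{equation}
Indeed, for finite $n$, multiply the omitted terms of $\Phi_n$ by $t\in[0,1]$. The derivative in $t$ of the mean of $\ell_k$ is $-\sum_{l\in\mathcal J}\Cov(\ell_k,V(y_l-\ell_l))$, and (F1) bounds each term by $Ls_ks_l$. For $n=\infty$, pass to the limit.

Similarly, let $\hat u'$ minimize $I_n$ without its $k$th data term. That term is $Ls_k$-Lipschitz on $E$, so strong convexity gives $\norm{\hat u_n-\hat u'}_E\le Ls_k$.

(i) By these two bounds, each residual differs by at most $Ls_k^2$ from $\xi_k+\zeta$, where $\zeta$ is independent of $\xi_k$. Since $e^{-V}$ is bounded, the first estimate follows. It implies $\E e^{-\delta(r)^2/(4s_k^2)}\le Cs_k$, and hence the second one, because $\kappa=\min(6,3+2j)$.

(ii) Put $a_k=\Pb[\xi_k\in U(s_k)]\asymp|U(s_k)|$. The density $e^{-V}$ is bounded and Lipschitz, and $|U(s_k)|\ge cs_k$. Therefore, if $U'$ arises from $U(s_k)$ by moving its endpoints by at most $\eta s_k$, then
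\begin{equation}\label{eq:hit}
 \Pb[\xi_k+z\in U']=a_k\big(1+O(|z|+\eta)\big)\qquad\text{for all }z\in\R.
\end{equation}
For $k\ne l$, use \eqref{eq:loo} with $\mathcal J=\{k,l\}$. For $i\in\mathcal J$, the residual $\bar r_{i,n}$ differs by at most $Ls_i(s_k+s_l)$ from $\xi_i+\zeta_i$, where $\zeta_i=\ell_i(u-m')$. The pair $(\zeta_k,\zeta_l)$ is independent of $(\xi_k,\xi_l)$, and $\E\zeta_i^2\le s_i^2$. We condition on this pair and apply \eqref{eq:hit}, and we argue in the same way with $\mathcal J=\{k\}$. Uniformly in $n$, this gives
\[
 \Pb[A_{k,n}]=(1+o(1))a_k,\qquad\Pb[A_{k,n}\cap A_{l,n}]=(1+o(1))a_ka_l
\]
as $k,l\to\infty$ with $k\ne l$. The first claim follows.

Now let $\sum s_k^\kappa=\infty$ and $\eta>0$. If $k_1$ is large, then $T_N=\sum_{k_1\le k\le N}s_k^{2+2j}\one_{A_{k,\infty}}$ satisfies $\E T_N\to\infty$ and $\Var T_N\le C\,\E T_N+\eta(\E T_N)^2$. By Chebyshev's inequality, the series converges with probability at most $4\eta$. As $\eta$ is arbitrary, it diverges almost surely.
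\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:EL}]
Let $F\subset X^*$ be a subspace with basis $f_1,\dots,f_N$. By Lemma~\ref{lem:post} and (F2), the law of $(f_1,\dots,f_N)$ under $\mu^y$ has a positive continuous density. Write $\rho_F(x)$ for its value at $(f_1(x),\dots,f_N(x))$. Ratios of such values do not depend on the basis. We say that $x'$ \emph{dominates} $x$ if there is $\lambda>1$ such that every finite-dimensional $F_0\subset X^*$ lies in a finite-dimensional $F$ with $\rho_F(x')>\lambda\rho_F(x)$.

\emph{Step 1: a dominated point fails to be a weak mode for some continuous Hilbertian norm.}
Choose $F_1\subset F_2\subset\cdots$ whose union separates points and which satisfy $\rho_{F_i}(x')>\lambda\rho_{F_i}(x)$. Starting from $q_0=0$, put $q_i^2=q_{i-1}^2+c_i\sum_ff^2$, where $f$ runs through a basis of $F_i$. We choose $c_i>0$ and $\eps_i\in(0,1/i)$ inductively, so that $c_i\sum_f\norm f_{X^*}^2\le2^{-i}$ and
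\[
 \mu^y\{q_i(\cdot-x')<\eps_l\}>\lambda\,\mu^y\{q_i(\cdot-x)<\eps_l\}\qquad\text{for all }l\le i.
\]
For $l<i$, this holds for small $c_i$ by monotone convergence. For $l=i$, it then holds for small $\eps_i$ by continuity of $\rho_{F_i}$. The limit $q=\lim q_i$ is a continuous Hilbertian norm. Its spheres are null, so $\mu^y(B_{\eps_l}(x'))\ge\lambda\mu^y(B_{\eps_l}(x))$ for all $l$.

\emph{Step 2: if $x-m\notin E$, then $m$ dominates $x$.}
In this case $f(x-m)$ is unbounded on $\{f:\norm{Rf}_E\le1\}$. For such $f$, let $F=F_0+\R f$ and $N=\dim F_0+1$. Regard $W=-\log\rho_F$ and $f$ as functions of the coordinates, and let $z_*$ minimize $W$. By Lemma~\ref{lem:post}(i), $W-f^2/4$ is convex, so $W(z)\ge W(z_*)+f(z-z_*)^2/4$. By (F3), $W(m)\le W(z_*)+N$, and therefore $|f(m-z_*)|\le2\sqrt N$. If $f(x-m)$ is large enough, then
\[
 W(x)-W(m)\ge\tfrac14\big(f(x-m)-2\sqrt N\big)^2-N>\log2.
\]

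\emph{Step 3: if $d=x-m\in E$ violates \eqref{eq:EL}, then $x$ is dominated.}
For some $k$, the number $p=\bar p_{k,\infty}+\ip{h_k,d}$ does not lie in $\partial V(r)$, where $r=y_k-\ell_k(x)$. So there is a rational $t$ with
\[
 \lambda_0:=\exp\big(-tp-\tfrac12t^2\norm{h_k}_E^2-V(r-t)+V(r)\big)>1.
\]
We show that $x'=x+th_k$ dominates $x$. We may assume that $\ell_k\in F_0$. If $h_k=Rf$ with $f\in X^*$, then $f(x)=p$ by Lemma~\ref{lem:post}(ii). For $F=F_0+\R f$, Lemma~\ref{lem:post}(iii) then gives $\rho_F(x')/\rho_F(x)=\lambda_0$.

Otherwise, fix $f^{(i)}\in X^*$, independently of the data, with $\norm{Rf^{(i)}-h_k}_E\le2^{-i}$. For almost every $y$, we have $f^{(i)}\to\tilde h_k$ in $L^2(\mu^y)$, and $\tilde h_k(\cdot+h)=\tilde h_k+\ip{h_k,h}$ holds $\mu^y$-almost everywhere for all $h\in H$. The exceptional set does not depend on $x$. In particular,
\[
 f^{(i)}(x)\to p,\qquad f^{(i)}(x')\to p+t\norm{h_k}_E^2.
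\]
Let $T$ be the vector formed by a basis of $F_0$. The law of $(T,\tilde h_k)$ is the weak limit of the laws of $(T,f^{(i)})$, so it is log-concave. Its support is invariant under the shifts $(T(h),\ip{h_k,h})$ with $h\in H$. These are dense because $h_k\notin RF_0$. Thus this law has a positive continuous density $\rho$. With $F^{(i)}=F_0+\R f^{(i)}$, (F2) and Lemma~\ref{lem:post}(iii) give
\[
 \frac{\rho_{F^{(i)}}(x')}{\rho_{F^{(i)}}(x)}\to\frac{\rho\big(T(x'),p+t\norm{h_k}_E^2\big)}{\rho\big(T(x),p\big)}=\lambda_0.
\]
Hence $x'$ dominates $x$, with any $\lambda\in(1,\lambda_0)$.
\end{proof}

\section{Proofs of section~\ref{sec:diag}}
\label{app:diag}

For $\lambda>0$ we write $\tau=(1+\lambda)^{-1/2}$. For given $\theta$, we put $\lambda_k=\theta\sigma_k^2$ and $\tau_k=(1+\lambda_k)^{-1/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:tauber}]
If $F_x\le MF_0$ on $(0,t_0]$, then $\Lambda_\theta(x)\le M\Lambda_\theta(0)+e^{-\theta t_0}$. Moreover, $\Lambda_\theta(0)\ge F_0(t_0/2)e^{-\theta t_0/2}$. This proves the first two claims.

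For the converse, fix $t>0$. The function $\log F_0$ is concave and negative, and it tends to $0$ at infinity. So it has a supergradient $\theta>0$ at $t$. The functions
\[
 \pi_x(t')=\theta e^{-\theta t'}F_x(t')/\Lambda_\theta(x),\qquad t'>0,
\]
are log-concave probability densities, and $\pi_0$ is maximal at $t$. Let $\varsigma_x^2$ be the variance of $\pi_x$. By (F3),
\[
 \frac{F_x(t)}{F_0(t)}=\frac{\Lambda_\theta(x)}{\Lambda_\theta(0)}\,\frac{\pi_x(t)}{\pi_0(t)}
 \le\sqrt{12}\,\frac{\Lambda_\theta(x)}{\Lambda_\theta(0)}\,\frac{\varsigma_0}{\varsigma_x}.
\]
It remains to show that $\varsigma_0\le C\varsigma_x$.

Let $v_k$ be independent with densities proportional to $e^{-W_k(v)-\lambda_k(v-x_k)^2/2}$. Then $\pi_x$ is the density of the sum of $\frac12\sum\sigma_k^2(v_k-x_k)^2$ and an independent exponential variable of rate $\theta$. Write $v_k=\lambda_k\tau_k^2x_k+\tau_kw_k$. Then $v_k-x_k=\tau_k(w_k-\tau_kx_k)$, and
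\[
 \theta^2\varsigma_x^2=1+\frac14\sum_k\lambda_k^2\tau_k^4\Var\big((w_k-\tau_kx_k)^2\big).
\]
Since $D_k$ is $2L$-Lipschitz, the density of $w_k$ lies between $ce^{-w^2/2-C|w|}$ and $Ce^{-w^2/2+C|w|}$. For $x=0$, the variances in the sum are thus at most $C$. For every $x$ they are at least $c$, because $w^2$ has positive distance from the affine functions in $L^2(-1,1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heat}]
We have $\log(\Lambda_\theta(x)/\Lambda_\theta(0))=\sum_kg_k(\lambda_k,x_k)$, where
\[
 g_k(\lambda,z)=\log\frac{\int e^{-\lambda(v-z)^2/2-W_k(v)}\di v}{\int e^{-\lambda v^2/2-W_k(v)}\di v}.
\]
Let $\beta_k(s)$ be the mean of the density proportional to $e^{-w^2/2-D_k(sw)}$. Then $\partial_zg_k(\lambda,0)=\lambda\tau\beta_k(s_k\tau)$. Moreover, $\partial_z^2g_k$ equals $-\lambda$ plus $\lambda^2$ times a variance, which is at most $\tau^2$ by (F1). So $-\lambda\le\partial_z^2g_k\le-\lambda\tau^2$, and
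\begin{equation}\label{eq:g}
 \lambda\tau\beta_k(s_k\tau)z-\tfrac12\lambda z^2\le g_k(\lambda,z)\le\tfrac12\lambda\beta_k(s_k\tau)^2.
\end{equation}

Let $Z$ be standard normal, and let $\E_Z$ denote expectation over $Z$ alone. We claim that, for $0<s\le s_k$,
\begin{equation}\label{eq:beta}
 \beta_k(s)^2\le C\gamma(r_k,s),\qquad
 \big|\beta_k(s)-s\big(\E_Z\psi(r_k+sZ)-p_k\big)\big|\le Cs\,\gamma(r_k,s)^{1/2}.
\end{equation}
Put $\chi(w)=\frac12(D_k(sw)-D_k(-sw))$. Almost everywhere,
\[
 \chi'(w)=s\big(p_k-\tfrac12\psi(r_k-sw)-\tfrac12\psi(r_k+sw)\big).
\]
By Lemma~\ref{lem:noise}(i), $|\chi(w)|\le Cs|w|\Gamma(r_k,sw)$, and so $\E_Z[(1+Z^2)|\chi(Z)|]\le C\gamma(r_k,s)^{1/2}$. By the symmetry of $Z$ and the mean value theorem,
\[
 \beta_k(s)\,\E_Ze^{-D_k(sZ)}=-\E_Z\big[Z\chi(Z)e^{-\vartheta}\big]\qquad\text{with }0\le\vartheta\le2Ls|Z|.
\]
Since $e^{-2Ls}\le\E_Ze^{-D_k(sZ)}\le1$ and $\E_Z[Z\chi(Z)]=\E_Z\chi'(Z)$, the claim follows.

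Ad (i): By \eqref{eq:g} and \eqref{eq:beta}, it suffices to bound $\sum_k\lambda_k\gamma(r_k,s_k\tau_k)$ uniformly in $\theta$. The indices in $\mathcal K=\{k:\delta(r_k)\le s_k^2\}$ contribute at most $C\sum_{k\in\mathcal K}s_k^{2+2j}$. By Lemma~\ref{lem:resid}(i), this has expectation at most $C\sum s_k^{4+2j}$, which is finite because $4+2j>\kappa$.

Put $Y_k(\theta)=\lambda_k\gamma(r_k,s_k\tau_k)\one_{\{k\notin\mathcal K\}}$. These variables are independent. Lemma~\ref{lem:resid}(i) gives $\Pb[s_k^2<\delta(r_k)\le z]\le Cz$. Hence, uniformly in $\theta$,
\[
 \sum_k\E Y_k(\theta)\le C\sum_ks_k^\kappa\lambda_k\tau_k^3
 \le C\sum_k\frac1k\min\big(\theta k^{-2\alpha},\theta^{-1/2}k^\alpha\big)\le C.
\]
For $k\notin\mathcal K$, the exponential factor in $\gamma(r_k,s_k\tau_k)$ is at most $e^{-s_k^2\lambda_k/4}$. Thus
\[
 Y_k(\theta)\le Cs_k^{2+2j}\min\big(\lambda_k,1,(s_k^2\lambda_k)^{-1}\big),
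\]
and it follows that
\[
 \sum_{i\in\mathbb Z}\Var\Big(\sum_kY_k(2^i)\Big)\le C\sum_ks_k^{4+4j}\log(2+1/s_k)<\infty.
\]
So $\sup_i\sum_kY_k(2^i)<\infty$ almost surely. As $\gamma$ increases in its second argument, $Y_k(\theta)\le2Y_k(2^i)$ for $2^i\le\theta\le2^{i+1}$. This proves (i).

Ad (ii): We allow any $a\le1/\kappa$. Let $N$ be a power of $2$ and $\theta=\theta_N=N^{2\alpha}$. On the block $N\le k<2N$ we have $c\le\lambda_k\le C$, and thus $\tau_k^2\ge b'$ for a constant $b'>0$. Take $U(s)$ from Lemma~\ref{lem:noise}(ii) for $b'$. If $r_k\in U(s_k)$, then $p_k=\psi(r_k)$. Since $\gamma(r,s)\le Cs^{2+2j}$, that lemma and \eqref{eq:beta} give
\[
 \beta_k(s_k\tau_k)^2\ge cs_k^{2+2j}\qquad\text{if $r_k\in U(s_k)$ and $N$ is large.}
\]
The events $\{r_k\in U(s_k)\}$ are independent. As $r_k=\xi_k+\ell_k(u)-s_k^2p_k$, their probabilities are comparable to $|U(s_k)|$ by \eqref{eq:hit}. The expected number of them that occur in the block is therefore at least $cN^{1-a}\ge cN^{2/3}$. By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely at least half the expected number occur, for all large dyadic $N$.

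Let $x^N$ have the coordinates $\tau_k\beta_k(s_k\tau_k)$ on the block and $0$ elsewhere. Then $|x^N_k|\le C$, and \eqref{eq:g} yields
\begin{equation}\label{eq:gain}
 \sum_{N\le k<2N}g_k(\theta_N\sigma_k^2,x_k^N)\ge\frac12\sum_{N\le k<2N}\lambda_k\tau_k^2\beta_k(s_k\tau_k)^2\ge cN^{1-\kappa a}
\end{equation}
for all large dyadic $N$. For $a=1/\kappa$, this is (ii).

Ad (iii): We combine sparse blocks into a single center. For fixed $k$ and $z$, the function $g_k(\cdot,z)$ is continuous on $(0,\infty)$ with limits $0$ and $-W_k(z)$, so it is bounded. Let $M_N=\sum_k\sup_\lambda|g_k(\lambda,x_k^N)|<\infty$. By \eqref{eq:g} and \eqref{eq:beta}, we also have $g_k(\lambda,x_k^N)\ge-C\lambda$ for all $\lambda$.

Since $\kappa a<1$, we can choose dyadic $N_1<N_2<\cdots$ such that \eqref{eq:gain} holds for each $N_i$, its right-hand side exceeds $i+\sum_{l<i}M_{N_l}$, and $\theta_{N_i}\sum_{k\ge N_{i+1}}\sigma_k^2\le1$. The point $x=\sum_ix^{N_i}$ has bounded coordinates and hence lies in $X$. At $\theta=\theta_{N_i}$, the blocks before the $i$th contribute at least $-\sum_{l<i}M_{N_l}$ to $\log(\Lambda_\theta(x)/\Lambda_\theta(0))$, and the blocks after it contribute at least $-C$. The total is at least $i-C$, which proves (iii).
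\end{proof}

\begin{thebibliography}{99}\small

\bibitem{A} T.~W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, \emph{Proc. Amer. Math. Soc.} 6 (1955), 170--176.

\bibitem{AKLS} B.~Ayanbayev, I.~Klebanov, H.~C. Lie, and T.~J. Sullivan, $\Gamma$-convergence of Onsager--Machlup functionals: I. With applications to maximum a posteriori estimation in Bayesian inverse problems, \emph{Inverse Problems} 38 (2022), 025005.

\bibitem{BC} S.~G. Bobkov and G.~P. Chistyakov, On concentration functions of random variables, \emph{J. Theoret. Probab.} 28 (2015), 976--988.

\bibitem{BL} S.~G. Bobkov and M.~Ledoux, From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities, \emph{Geom. Funct. Anal.} 10 (2000), 1028--1052.

\bibitem{Bog} V.~I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.

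\bibitem{Bor} C.~Borell, Convex measures on locally convex spaces, \emph{Ark. Mat.} 12 (1974), 239--252.

\bibitem{BrL} H.~J. Brascamp and E.~H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, \emph{J. Funct. Anal.} 22 (1976), 366--389.

\bibitem{CS} M.~Cule and R.~Samworth, Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density, \emph{Electron. J. Stat.} 4 (2010), 254--270.

\bibitem{DLSV} M.~Dashti, K.~J.~H. Law, A.~M. Stuart, and J.~Voss, MAP estimators and their consistency in Bayesian nonparametric inverse problems, \emph{Inverse Problems} 29 (2013), 095017.

\bibitem{D} D.~L. Donoho, Nonlinear solution of linear inverse problems by wavelet--vaguelette decomposition, \emph{Appl. Comput. Harmon. Anal.} 2 (1995), 101--126.

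\bibitem{EK} N.~El Karoui, D.~Bean, P.~J. Bickel, C.~Lim, and B.~Yu, On robust regression with high-dimensional predictors, \emph{Proc. Natl. Acad. Sci. USA} 110 (2013), 14557--14562.

\bibitem{Fr} M.~Fradelizi, Sections of convex bodies through their centroid, \emph{Arch. Math.} 69 (1997), 515--522.

\bibitem{HB} T.~Helin and M.~Burger, Maximum a posteriori probability estimates in infinite-dimensional Bayesian inverse problems, \emph{Inverse Problems} 31 (2015), 085009.

\bibitem{KLS} I.~Klebanov, H.~Lambley, and T.~J. Sullivan, Classification of small-ball modes and maximum a posteriori estimators, arXiv:2306.16278.

\bibitem{KW} I.~Klebanov and P.~Wacker, Maximum a posteriori estimators in $\ell^p$ are well-defined for diagonal Gaussian priors, \emph{Inverse Problems} 39 (2023), 065009.

\bibitem{K} R.~Kretschmann, Are minimizers of the Onsager--Machlup functional strong posterior modes?, arXiv:2212.04275.

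\bibitem{L} H.~Lambley, Strong maximum a posteriori estimation in Banach spaces with Gaussian priors, \emph{Inverse Problems} 39 (2023), 125010.

\bibitem{LST} H.~Lambley, T.~J. Sullivan, and S.~Taylor, On the Onsager--Machlup functional of the infinite-dimensional angular central Gaussian distribution and related measures, arXiv:2611.04781.

\bibitem{LPS} M.~S. Lehtinen, L.~P\"aiv\"arinta, and E.~Somersalo, Linear inverse problems for generalised random variables, \emph{Inverse Problems} 5 (1989), 599--612.

\bibitem{LS} H.~C. Lie and T.~J. Sullivan, Equivalence of weak and strong modes of measures on topological vector spaces, \emph{Inverse Problems} 34 (2018), 115013.

\bibitem{Lif} M.~A. Lifshits, On the lower tail probabilities of some random series, \emph{Ann. Probab.} 25 (1997), 424--442.

\bibitem{M} B.~Maurey, Some deviation inequalities, \emph{Geom. Funct. Anal.} 1 (1991), 188--197.

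\bibitem{RZ} N.~Reinhardt and J.~Zech, Bayesian operator learning: posterior existence and convergence of point estimates for Gaussian priors, arXiv:2610.03666.

\bibitem{Sh} L.~A. Shepp, Distinguishing a sequence of random variables from a translate of itself, \emph{Ann. Math. Statist.} 36 (1965), 1107--1112.

\end{thebibliography}
\end{document}
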